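# THE PRICE OF DEPTH IN STAGED LEARNING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Langford's Staged Learning model describes learning from a hierarchy of tasks of depth $D$. His convergence theorem divides the permitted error among the levels, so the number of samples needed at each node grows like $D^2$. We show that linear growth suffices, with the same capacities and constants, for arbitrary learning algorithms and unequal sample sizes. We then find the minimax error, including its leading constant. Suppose that level $d$ offers $k_d$ choices and draws $n_d$ samples, and that the best top level choice has error $q$. A learner can achieve the error $p>q$ given by $\mathrm{kl}(q\|p)=\sum_d(\ln k_d)/n_d$. At every depth, no learner does asymptotically better once the $k_d$ outgrow all powers of the logarithm of the total sample size. With only two choices per level, linear growth in $D$ remains necessary up to logarithms.

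## 1. Introduction

In Baxter's Learning to Learn model [5], a learner samples several tasks and selects a hypothesis space for future ones. Langford [13] extended the model to groups of tasks, groups of groups, and so on. His main theorem (Theorem 3 of [13]) gives sample sizes at each level that make the empirical error of every top level choice close to its true error.

That theorem applies a uniform convergence bound at each level and adds the deviations. Each level is thereby charged for the largest variance it could have. But a bounded loss has a bounded total variance, which the levels must share. This paper works out the resulting saving and proves that it is the largest possible.

**1.1. An example: Equal levels.** Suppose every level offers $k$ choices, every node has $n$ children, and the desired accuracy is $\epsilon$. Langford's theorem asks for $n$ of order $D^2\ln k/\epsilon^2$. We show that $D\ln k/\epsilon^2$ is enough. There are $n^D$ examples in all, so the total falls by a factor of about $D^D$.

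**1.2. Main results.** We prove the following.

1. A convergence theorem for general hierarchies (Theorem 2). It replaces each squared error share $a_d^2$ in Langford's sample sizes by $a_d$. It also covers test error and unequal sample sizes, the latter being a question left open in [13].
2. The minimax error of wide finite hierarchies up to a factor $1+o(1)$, uniformly in the depth (Theorems 3 and 4, Corollary 2).
3. A converse showing that, for such hierarchies, the condition of Theorem 2 is necessary up to an absolute constant, whatever estimator is used (Corollary 3).
4. A lower bound for binary hierarchies that is tight up to logarithms (Theorem 5).

The earlier lower bounds for learning from related tasks that we know of, such as [1, 5, 15], concern two levels. We know of none that determines the dependence on depth or the leading constant in this model.

**1.3. Paper organization.** Section 2 states a convergence theorem for a curved loss. Section 3 applies it to one step of Learning to Learn. Section 4 iterates that step and gives the upper and lower bounds. Section 5 has examples and Section 6 lists what remains open. The appendices contain the notation and the longer proofs.

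## 2. Preliminaries

**2.1. PAC framework.** All losses lie in $[0,1]$. As in [10, 13], we assume that all classes are permissible, meaning here that the functions and suprema below are measurable. We write $Pg$ for the mean of $g$ under $P$, and $P_ng$ for its average over $n$ independent draws.

Errors are compared by $d_\nu(x,y)=|x-y|/(\nu+x+y)$. Thus $d_\nu(x,y)\le\alpha$ exactly when
$$(1-\alpha)x\le(1+\alpha)y+\alpha\nu\quad\text{and}\quad(1-\alpha)y\le(1+\alpha)x+\alpha\nu.\tag{1}$$
We also use $\mathrm{kl}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$.

**2.2. Capacity for multiple tasks.** Let $\mathcal G$ be a class of $[0,1]$-valued functions. Finitely supported distributions $P_1,\dots,P_M$ give the distance $\frac1M\sum_mP_m|g_m-g'_m|$ between chains of $M$ functions. Let $C(\epsilon,\mathcal G^M)$ be the supremum, over these distributions, of the smallest size of an $\epsilon$-cover of $\mathcal G^M$. The centers may be any chains of $[0,1]$-valued functions. With these conventions, $C(\epsilon,\mathcal G^M)$ is at most the capacity, in the sense of [5, 13], of any set of chains containing $\mathcal G^M$.

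Define the log capacity per task by
$$c(\epsilon,\mathcal G)=\inf_{M\ge1}\frac1M\ln C(\epsilon,\mathcal G^M).$$
In particular, $c(\epsilon,\mathcal G)\le\ln C(\epsilon,\mathcal G)\le\ln|\mathcal G|$.

**2.3. Curved Loss Theorem.** Fix $0<\alpha<1$ and put
$$\varphi(x)=x-\alpha x^2.$$
On $[0,1]$ we have $(1-\alpha)x\le\varphi(x)\le x$ and $|\varphi'|\le1$. The gap in Jensen's inequality for $\varphi$ is $\alpha$ times a variance, and the next theorem uses this gap to absorb the sampling error.

**Theorem 1.** *Let $n\ge2$ and $\epsilon>0$, and put*
$$U=\sup_{g\in\mathcal G}\big[P\varphi(g)-\varphi(P_ng)\big],\qquad V=\sup_{g\in\mathcal G}\big[(1-\alpha)P_ng-(1+\alpha)Pg\big].$$
*Then*
$$\mathbb E\,e^{\alpha n(U-2\epsilon)/6}\le e^{c(\epsilon,\mathcal G)},\qquad\mathbb E\,e^{2\alpha n(V-4\epsilon)}\le e^{c(\epsilon,\mathcal G)}.$$

*Proof.* This is proved in Appendix B. □

## 3. Learning to Learn

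We describe Learning to Learn as an operation on learning problems, so that it can be repeated.

**3.1. Model.** A *problem* has a set of choices $G$, a set of items $\omega$, and a random sample $S(\omega)$ for each item. It has three losses: a training loss $l(G,S)$, a test loss $l^L(G,\omega)$, and an ideal loss $l^*(G,\omega)$. In the PAC problem, choices are hypotheses, items are labeled examples, $S(z)=z$, and all three losses equal the given loss.

The *lift* of a problem is defined as follows. A new choice $F$ is a nonempty set of old choices. A new item is a pair $\omega=(P,n)$, where $P$ is a distribution on old items and $n\ge2$. Its sample $S=(S_1,\dots,S_n)$ is formed by drawing $n$ items from $P$ and then a sample of each, all independently. Given an algorithm $L(F,S)\in F$, the new losses are
$$l_+(F,S)=\frac1n\sum_{i=1}^nl(L(F,S),S_i),$$
$$l_+^L(F,\omega)=\mathbb E_S\,\mathbb E_{\omega'\sim P}\,l^L(L(F,S),\omega'),\qquad l_+^*(F,\omega)=\inf_{G\in F}\mathbb E_{\omega'\sim P}\,l^*(G,\omega').$$
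Here $\omega'$ is independent of $S$. Baxter's model is the lift of the PAC problem.

**3.2. Mapping.** Following Langford, we work in the loss space.

| Theorem 1 | Lifted problem, for fixed $F$ and $(P,n)$ |
|---|---|
| class $\mathcal G$ | $F^l=\{l(G,\cdot):G\in F\}$ |
| sample point | $S_i$ |
| distribution | law of $S(\omega')$ with $\omega'\sim P$ |
| $P_ng$ at the selected $g$ | $l_+(F,S)$ |

**3.3. One step of Learning to Learn.** Say that a problem has *slack* $\sigma$ if, for all $G$ and $\omega$,
$$\mathbb E\,\varphi\big(l(G,S(\omega))\big)\ge(1-\alpha)\,l^L(G,\omega)-\sigma(\omega).$$
The PAC problem has slack $0$.

**Lemma 1.** *Suppose a problem has slack $\sigma$, and $c(\epsilon,F^l)\le c$ for every new choice $F$. Then, for any algorithm, the lift has slack*
$$\sigma_+(P,n)=\mathbb E_{\omega'\sim P}\,\sigma(\omega')+2\epsilon+\frac{6c}{\alpha n}.$$

*Proof.* Fix the sample and let $G=L(F,S)$. Let $\mu$ be the law of $S_i$ and let $U$ be the supremum in Theorem 1 under the mapping above. Then
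$$\varphi(l_+(F,S))\ge\mu\,\varphi(l(G,\cdot))-U\ge\mathbb E_{\omega'\sim P}\big[(1-\alpha)l^L(G,\omega')-\sigma(\omega')\big]-U.$$
Average over $S$. Theorem 1 and Jensen's inequality give $\mathbb EU\le2\epsilon+6c/(\alpha n)$. □

The factor $1-\alpha$ is unchanged by the lift. It is therefore paid only once, however deep the hierarchy is.

**3.4. Comparison.**

*3.4.1. Comparison with previous work.* The two level bounds of [1, 2, 5] add the deviations of the levels. Rezazadeh [16] merges them under one square root by a weighted triangle inequality. Zakerinia and Lampert [20], who allow unequal sample sizes, compose two inversions of $\mathrm{kl}$. The analyses of sampled trees in [12, 18] also add errors stage by stage.

If level $d$ has complexity per sample $\gamma_d$, iterating these combinations gives a worst case deviation of order $\sum_d\sqrt{\gamma_d}$ at best. Lemma 1 leads to $(\sum_d\gamma_d)^{1/2}$. The PAC-Bayes bounds among these works allow data dependent complexities, which we do not treat.

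Two of the underlying ideas are known from other settings. Azar, Munos and Kappen [3] use a shared variance budget in finite Markov decision processes. Liang, Rakhlin and Sridharan [14] absorb deviations into a negative quadratic term.

*3.4.2. Comparison with extremes.* If every $F$ has one member, then $c=0$ at every scale and the lift costs nothing. In [13], even such a level uses part of the error and confidence budgets.

## 4. Staged Learning

**4.1. Model.** Level 1 is the PAC problem. Level $d+1$ is the lift of level $d$ with an algorithm $L_d$. The losses at level $d$ are $l_d$, $l_d^L$ and $l_d^*$.

The hierarchy $\mathcal H$ is a choice of level $D+1$, and we consider only the choices occurring within it. The data $(S_1,\dots,S_K)$ are the sample of an unknown item $(R,K)$ of level $D+1$. A learner selects some $F\in\mathcal H$. With $\omega\sim R$, define
$$\hat E(F)=\frac1K\sum_{i=1}^Kl_D(F,S_i),\qquad\bar E(F)=\mathbb E\,l_D(F,S(\omega)),$$
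$$E^*(F)=\mathbb E\,l_D^*(F,\omega),\qquad E^L(F)=\mathbb E\,l_D^L(F,\omega).$$

The last three are different notions of true error, and we treat all of them. The notation appendix of [13] uses $\bar E$. The ideal error $E^*$ extends Baxter's criterion. The test error $E^L$ results from running the algorithms down a fresh branch and testing on a fresh example. By induction, $E^*\le E^L$ always. If the algorithms are empirical minimizers, induction also gives
$$\bar E\le E^*\le E^L,\tag{2}$$
since the mean of a minimum is at most the minimum of the means.

Draw a random path downward from $(R,K)$. Let $1/n_d$ be the expected reciprocal of the sample size of its item at level $d+1$. Thus $n_D=K$. We say the sizes are *fixed* if every item of level $d+1$ has size $n_d$. In that case $n_1,n_2,\dots,n_D$ are Langford's $N,M,\dots,K$, and there are $T=n_1\cdots n_D$ examples.

**4.2. Distribution convergence theorem.** Let $c_d(\epsilon)$ be the supremum of $c(\epsilon,F^{l_d})$ over choices $F$ of level $d+1$.

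**Theorem 2.** *Let $\nu>0$ and $0<\alpha,\delta<1$. Let $a_1,\dots,a_D>0$ have sum at most $1$. Suppose*
$$\sum_{d=1}^D\frac{c_d(\alpha a_d\nu/8)}{n_d}+\frac{\ln(2/\delta)}K\le\frac{\alpha^2\nu}8.\tag{3}$$
*For any deterministic algorithms $L_1,\dots,L_{D-1}$, with probability at least $1-\delta$, every $F\in\mathcal H$ satisfies*
$$d_\nu(\hat E(F),\bar E(F))\le\alpha\quad\text{and}\quad(1-\alpha)E^L(F)\le\hat E(F)+\alpha\nu.$$
*If the algorithms are empirical minimizers, then on the same event*
$$d_\nu(\hat E(F),E^*(F))\le\alpha\quad\text{and}\quad d_\nu(\hat E(F),E^L(F))\le\alpha.$$

*Proof.* Write $\epsilon_d=\alpha a_d\nu/8$ and $c_d=c_d(\epsilon_d)$. Applying Lemma 1 at each lower level gives a slack for level $D$ whose mean under $R$ is
$$\bar\sigma=\sum_{d<D}\Big(2\epsilon_d+\frac{6c_d}{\alpha n_d}\Big).$$
Apply Theorem 1 to $\mathcal H^{l_D}$. By Markov's inequality, with probability at least $1-\delta$ both
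$$U\le2\epsilon_D+\frac{6(c_D+\ln(2/\delta))}{\alpha K}\quad\text{and}\quad V\le4\epsilon_D+\frac{c_D+\ln(2/\delta)}{2\alpha K}.$$
By (3), $U+\bar\sigma\le\alpha\nu/4+3\alpha\nu/4=\alpha\nu$, and $V\le\alpha\nu$.

Let $\mu$ be the law of $S_i$. The quantity $\mu\,\varphi(l_D(F,\cdot))$ is at least $(1-\alpha)E^L(F)-\bar\sigma$. It is also at least $(1-\alpha)\bar E(F)$. Hence
$$\hat E(F)\ge\varphi(\hat E(F))\ge(1-\alpha)\max\{\bar E(F),E^L(F)\}-\alpha\nu.$$
The bound on $V$ gives $(1-\alpha)\hat E(F)\le(1+\alpha)\bar E(F)+\alpha\nu$. All the claims now follow from (1) and (2). □

To compare with [13], take fixed sizes $n_d\ge2$. Let $C_d$ be the capacity, at scale $\alpha a_d\nu/8$, of Langford's space of chains at level $d$. His theorem takes shares with $\sum a_d\le1$ and $\sum b_d\le1$, and requires
$$n_d\cdots n_D\ge\frac8{\alpha^2a_d^2\nu}\ln\frac{4C_d}{\delta b_d}\qquad(d=1,\dots,D).\tag{4}$$

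**Corollary 1.** *The conclusions of Theorem 2 hold under (4) with each $a_d^2$ replaced by $a_d$.*

*Proof.* Langford's chains at level $d$ have length $M=n_{d+1}\cdots n_D$. They include $(F^{l_d})^M$ for every $F$ of level $d+1$, because all nodes may make the same higher choices. Hence $c_d\le(\ln C_d)/M$. The $d$th term of (3), with the confidence term included when $d=D$, is then at most $a_d\alpha^2\nu/8$. Sum over $d$. □

**4.3. Finite hierarchies.** From now on the sizes are fixed. A hierarchy has *widths* $k_1,\dots,k_D\ge2$ if each choice of level $d+1$ has at most $k_d$ members. Put
$$\Gamma_d=\sum_{j\le d}\frac{\ln k_j}{n_j},\qquad\Gamma=\Gamma_D.$$
For $0\le q<1$, let $p(q,\Gamma)$ be the root $p\in(q,1)$ of $\mathrm{kl}(q\|p)=\Gamma$.

**Theorem 3.** *(a) For empirical minimizers, with probability at least $1-\delta$, every $F\in\mathcal H$ satisfies*
$$\mathrm{kl}(\hat E(F)\|E^*(F))\le\Gamma+\frac{\ln(2/\delta)}K.$$
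*(b) For $0<q<1$ there are randomized algorithms $L_1,\dots,L_D$ whose top level choice $\hat F$ satisfies $\mathbb E\,E^L(\hat F)\le p(q,\Gamma)$ whenever $\min_FE^*(F)\le q$. For $q=0$ this bound can be approached arbitrarily closely.*

The algorithm at each level is the progressive mixture rule (see [7]), analyzed as for Hedge [9]. Powers of a partition function, like $w_d$ below, are used at two levels in [17].

*Proof.* Throughout, $l_d$ is the training loss of empirical minimization. Fix $0<\theta<1$ and define
$$w_1=\theta^{\,l_1},\qquad w_{d+1}(F,S)=\Big(\frac1{|F|}\sum_{G\in F}\prod_{i=1}^{n_d}w_d(G,S_i)\Big)^{1/n_d}.$$
The algorithm $L_d$ picks $i\in\{1,\dots,n_d\}$ uniformly. It then picks $G\in F$ with probability proportional to $\prod_{j<i}w_d(G,S_j)$. Its test loss $l_{d+1}^L$ includes the average over these draws. We claim that
$$w_d(F,S)\ge e^{-\Gamma_{d-1}}\theta^{\,l_d(F,S)},\qquad\mathbb E\,w_d(F,S(\omega))\le1-(1-\theta)\,l_d^L(F,\omega).\tag{5}$$

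The first inequality follows by induction on keeping only the empirical minimizer in the sum. For $d=1$ the second is $\theta^x\le1-(1-\theta)x$. For its inductive step, put $A_i=|F|^{-1}\sum_G\prod_{j\le i}w_d(G,S_j)$, so that $A_0=1$. The inequality of arithmetic and geometric means gives
$$w_{d+1}(F,S)\le\frac1{n_d}\sum_{i=1}^{n_d}\frac{A_i}{A_{i-1}}.$$
The ratio $A_i/A_{i-1}$ is the mean of $w_d(G,S_i)$ under the distribution of $G$ used at index $i$. That distribution is independent of $S_i$. Taking expectations and using the inductive hypothesis proves (5).

For (a), fix $F$ and let $p=E^*(F)$. By (5) and $E^*\le E^L$,
$$\mathbb E\,\theta^{\,l_D(F,S_i)}\le e^{\Gamma_{D-1}}(1-(1-\theta)p).$$
Markov's inequality, optimized over $\theta$, gives $\Pr(\hat E(F)\le x)\le e^{K(\Gamma_{D-1}-\mathrm{kl}(x\|p))}$ for $x<p$. For $x>p$, Hoeffding's inequality [11] and $\bar E(F)\le p$ give $\Pr(\hat E(F)\ge x)\le e^{-K\,\mathrm{kl}(x\|p)}$. So each tail violates (a) with probability at most $\delta/(2k_D)$. Take a union bound.

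For (b), use (5) at level $D+1$. The mean of $l_{D+1}(\mathcal H,S)=\min_F\hat E(F)$ is at most $q$ by (2). Jensen's inequality then gives
$$1-(1-\theta)\,\mathbb E\,E^L(\hat F)\ge e^{-\Gamma}\theta^q.$$
For $q>0$, take $p=p(q,\Gamma)$ and $\theta=\frac{q(1-p)}{p(1-q)}$. The right side becomes $\frac{1-p}{1-q}=1-(1-\theta)p$. For $q=0$, let $\theta\to0$. □

**4.4. Lower bounds.** A learner may now be any randomized map from the data to $\mathcal H$. It may know all the numerical parameters.

**Theorem 4.** *For $0<\eta<1/2$ and $\kappa>1$ there is a constant $C=C(\eta,\kappa)$ with the following property at every depth $D$. Suppose $k_d\ge(2\log_2T)^C$ for all $d$. Let $0\le q<p<1$ satisfy $\mathrm{kl}(q\|p)\le\Gamma$, and suppose that $q=0$ or $\frac{p(1-q)}{q(1-p)}\le\kappa$.*

*Then there is a hierarchy of widths $k_1,\dots,k_D$, with zero-one loss, such that for every learner some $R$ has $\min_FE^*(F)=q$ and*
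$$\Pr\big(E^*(\hat F)\ge q+(1-2\eta)(p-q)\big)\ge1-2\eta.$$

*Proof.* This is proved in Appendix C. □

Define the minimax excess error by
$$\mathcal M(q)=\sup_{\mathcal H}\ \inf_{\text{learner}}\ \sup_{R:\ \min_FE^*(F)\le q}\ \mathbb E\,E^*(\hat F)-q,$$
where $\mathcal H$ ranges over hierarchies of the given widths.

**Corollary 2.** *Fix $0\le q<1$. Let the depth, sizes and widths vary in any way such that $\Gamma$ stays bounded and $\min_d\ln k_d/\ln(2\log_2T)\to\infty$. Then*
$$\mathcal M(q)=(1+o(1))\,\big(p(q,\Gamma)-q\big).$$
*The same holds if the learner chooses all the algorithms and is charged $E^L(\hat F)$.*

*Proof.* Since $E^*\le E^L$, Theorem 3(b) gives both upper bounds. If $q>0$, the odds ratio of $p(q,\Gamma)$ to $q$ stays bounded. So for each fixed $\eta$, Theorem 4 eventually applies and gives both lower bounds with the factor $(1-2\eta)^2$. □

In this regime the realizable minimax error is asymptotic to $1-e^{-\Gamma}$. For $q>0$ and $\Gamma\to0$, the excess is asymptotic to $\sqrt{2q(1-q)\Gamma}$.

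**Corollary 3.** *There is an absolute constant $C$ such that the following holds. Suppose $\nu\le1/4$, $\alpha\le1/20$, all $k_d\ge(2\log_2T)^C$, and $\Gamma\ge800\alpha^2\nu$. For some hierarchy of these widths and every nonnegative estimator $\tilde E$, there is an $R$ with*
$$\Pr\big(\exists F:\ d_\nu(\tilde E(F),E^*(F))>\alpha\big)\ge\tfrac12.$$

*Proof.* Take $q=\nu$ and $p=(1+20\alpha)\nu$. The odds ratio is at most $4$, and $\mathrm{kl}(q\|p)\le\frac{(p-q)^2}{p(1-p)}\le800\alpha^2\nu$. Let $\hat F$ minimize $\tilde E$. Theorem 4 with $\eta=1/4$ gives $E^*(\hat F)\ge(1+10\alpha)\nu$ with probability at least $1/2$. If all the estimates were $\alpha$-close, two uses of (1) would give
$$E^*(\hat F)+\frac\nu2\le\Big(\frac{1+\alpha}{1-\alpha}\Big)^2\,\frac{3\nu}2.$$
This implies $E^*(\hat F)\le(1+7\alpha)\nu$, a contradiction. □

The cost of depth persists without wide levels.

**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds for all $D\ge1$ and $n_1=\dots=n_D=n\ge2$. For some hierarchy with all widths $2$ and every learner, there is an $R$ under which, with probability at least $1/4$,*
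$$E^*(\hat F)-\min_FE^*(F)\ge\frac{c\,\min\{1,\sqrt{D/n}\}}{\ln^2(Dn)}.$$

*Proof.* This is proved in Appendix C. □

Theorem 3(a) and Pinsker's inequality give the matching upper bound $O(\sqrt{D/n})$ at constant confidence.

## 5. Examples

**5.1. Deep hierarchies.** Let all widths be $k$, and bound capacities by counting. Condition (4) then requires $n_d\ge8\ln k/(\alpha^2a_d^2\nu)$. Since $\prod_da_d\le D^{-D}$, it requires at least
$$\big(8D^2\ln k/(\alpha^2\nu)\big)^D$$
examples. Theorem 2 is satisfied by $n_d=\lceil8(D\ln k+\ln(2/\delta))/(\alpha^2\nu)\rceil$ at every level.

Under the conditions on $\alpha$, $\nu$ and $k$ in Corollary 3, reliable estimation needs $\Gamma<800\alpha^2\nu$. By the inequality of arithmetic and geometric means, this forces $T>(D\ln k/(800\alpha^2\nu))^D$ for every choice of fixed sizes.

**5.2. Boolean variables.** Langford's depth three example has $k_1=256$ and $k_2=120$, and $k_3$ is the number of ways to select ten input variables. His sizes are at least $72\ln k_d/(\alpha^2\nu)$, with $k_3$ replaced by $2k_3/\delta$ at the top. Theorem 2 lowers $72$ to $24$.

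Theorem 3(a) lowers it further. Since $\mathrm{kl}(x\|y)\ge(x-y)^2/(2\max\{x,y\})$, the inequality $d_\nu(x,y)>\alpha$ implies $\mathrm{kl}(x\|y)>2\alpha^2\nu$. For empirical minimization the constant can therefore be $3/2$. Up to rounding, this divides the total number of examples by $48^3$.

## 6. Conclusion and Discussion

The difficulty of Staged Learning is governed by the sum, over levels, of log capacity divided by sample size. This sum gives uniform convergence in general, and it determines the minimax error of wide finite hierarchies.

Several questions remain. For narrow hierarchies, our bounds differ by logarithmic factors. The lower bounds concern one sample size per level, and they leave open what a learner can save by designing an irregular sample tree. Finally, the learner of Theorem 3(b) uses the value of $q$ and enumerates the hierarchy, so its running time may be exponential in $D$.

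## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $n_d$, $K=n_D$ | sample size at level $d$ (a harmonic mean if sizes vary) |
| $T$ | total number of examples for fixed sizes |
| $k_d$, $c_d$ | width and log capacity per task at level $d$ |
| $\Gamma$ | $\sum_d(\ln k_d)/n_d$ |
| $\hat E$, $\bar E$ | empirical error and its mean |
| $E^*$, $E^L$ | ideal error and test error |
| $[k]$ | $\{1,\dots,k\}$ |

## Appendix B. Proof of the Curved Loss Theorem

The first lemma is the permutation argument of [10], applied to many independent copies of the sample.

**Lemma 2.** *Let $W:[0,1]^b\to\mathbb R$ be $\lambda$-Lipschitz in each argument, and let $s>0$. Suppose the average of $e^{sW}$ over the orderings of any $b$ numbers is at most $1$. Let $y_1,\dots,y_h$ be independent blocks of $b$ independent draws from $P$, and put*
$$Y=\sup_{g\in\mathcal G}\frac1h\sum_{i=1}^hW(g(y_i)),$$
*where $g$ acts on each entry of a block. Then $\mathbb E\,e^{sh(Y-b\lambda\epsilon)}\le e^{c(\epsilon,\mathcal G)}$.*

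*Proof.* With $M$ independent copies of the blocks,
$$(\mathbb E\,e^{shY})^M=\mathbb E\sup_{g\in\mathcal G^M}\exp\Big(s\sum_{m,i}W(g_m(y_{mi}))\Big).$$
Reordering each block independently at random does not change this expectation. Condition on the points before reordering. Take an $\epsilon$-cover for the empirical distributions of the $M$ copies, which do not depend on the orderings.

Replacing a chain by its center changes the double sum by at most $Mhb\lambda\epsilon$. For each center, the exponential has conditional mean at most $1$. Summing over centers gives
$$(\mathbb E\,e^{shY})^M\le C(\epsilon,\mathcal G^M)\,e^{sMhb\lambda\epsilon}.$$
Take $M$th roots and then the infimum over $M$. □

**Lemma 3.** *The function*
$$W(x_1,x_2,x_3,x_4)=\frac{\varphi(x_3)+\varphi(x_4)}2-\varphi\Big(\frac{x_1+x_2}2\Big)$$
*satisfies the assumptions of Lemma 2 with $\lambda=1/2$ and $s=\alpha/2$.*

*Proof.* The Lipschitz bound follows from $|\varphi'|\le1$. Order four given numbers at random, and put
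$$t=\frac{x_3+x_4-x_1-x_2}2,\quad B=\frac{(x_3-x_4)^2}4,\quad\Delta=\varphi\Big(\frac{x_3+x_4}2\Big)-\varphi\Big(\frac{x_1+x_2}2\Big).$$
Then $W=\Delta-\alpha B$ and $|\Delta|\le|t|\le1$. By exchangeability, $\Delta$ is symmetric and $\mathbb Et^2=\mathbb Ex_1^2-\mathbb Ex_1x_2=2\,\mathbb EB$.

We have $\cosh u\le1+0.52u^2$ and $e^u\ge0.6$ for $|u|\le1/2$. We also have $1-e^{-u}\ge0.9u$ for $0\le u\le1/8$. Since $s\alpha B=2s^2B\le1/8$,
$$\mathbb E\,e^{sW}=\mathbb E\cosh(s\Delta)-\mathbb E\big[e^{s\Delta}(1-e^{-s\alpha B})\big]\le1+(1.04-1.08)\,s^2\,\mathbb EB\le1.\qquad\square$$

*Proof of Theorem 1.* We average over pairings, as in Hoeffding's treatment of U-statistics [11]. Let $h=\lfloor n/2\rfloor$. Each permutation $\pi$ of the sample defines $h$ consecutive pairs. Write $g_{\pi,i}$ for the mean of $g$ on pair $i$. Then $P_ng$ is the average of $g_{\pi,i}$ over $\pi$ and $i$. By concavity, $U$ is at most the average over $\pi$ of
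$$U_\pi=\sup_g\Big[P\varphi(g)-\frac1h\sum_i\varphi(g_{\pi,i})\Big].$$
Complete each pair to a block by adding two fresh points, and let $Y$ be as in Lemma 2 for the $W$ of Lemma 3. Then $U_\pi$ is at most the conditional mean of $Y$ given the sample. Jensen's inequality and the two lemmas give $\mathbb E\,e^{\alpha h(U-2\epsilon)/2}\le e^{c(\epsilon,\mathcal G)}$. Since $h\ge n/3$ and $c(\epsilon,\mathcal G)\ge0$, one more use of Jensen's inequality gives the bound on $U$.

For $V$, pair each sample point with one fresh point. Use $W(x_1,x_2)=(1-\alpha)x_1-(1+\alpha)x_2$, $\lambda=2$ and $s=2\alpha$. The average of $e^{sW}$ over the two orderings is
$$e^{-2\alpha^2(x_1+x_2)}\cosh(2\alpha(x_1-x_2))\le e^{2\alpha^2[(x_1-x_2)^2-(x_1+x_2)]}\le1.$$
Lemma 2 with $h=n$ and Jensen's inequality finish the proof. □

## Appendix C. Proofs of the Lower Bounds

The first lemma divides the gap between $q$ and $p$ among the levels with no loss of divergence. It uses a martingale with two values at each time, a discrete relative of the parabolic Azéma martingale [8]. A kernel acts on functions by $(Pf)(s)=\sum_tP(s,t)f(t)$.

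**Lemma 4.** *Let $0\le q<p<1$ and $\kappa>1$, with $q=0$ or $\frac{p(1-q)}{q(1-p)}\le\kappa$. Let $\gamma_1,\dots,\gamma_D>0$ sum to $\mathrm{kl}(q\|p)$. There are Markov kernels $P_d,Q_d$ on $\{0,1\}$, and nondecreasing functions $y_d\le x_d$ on $\{0,1\}$, such that:*

1. *$x_0(s)=y_0(s)=s$, $x_D(0)=p$ and $y_D(0)=q$.*
2. *$P_dx_{d-1}=x_d$, $Q_dy_{d-1}=y_d$ and $Q_d(s,1)\le P_d(s,1)$.*
3. *$Q_d(s,\cdot)$ has a density with respect to $P_d(s,\cdot)$. For $1<a\le2$, its $a$th moment under $P_d(s,\cdot)$ is at most $\exp(a(a-1)\kappa^{a-1}\gamma_d)$.*

*If $q>0$, then also $0<P_d(s,1)<1$, the density lies in $[1/\kappa,\kappa]$, and $\mathrm{kl}(Q_d(s,1)\|P_d(s,1))=\gamma_d$.*

*Proof.* Put $g_d=\gamma_1+\dots+\gamma_d$.

If $q=0$, make state $1$ absorbing for both kernels, with $x_d(1)=y_d(1)=1$. Set $x_d(0)=1-e^{-g_d}$, $y_d(0)=0$, $P_d(0,0)=e^{-\gamma_d}$ and $Q_d(0,0)=1$. Claims 1 and 2 follow by substitution, and the moment in claim 3 is at most $e^{(a-1)\gamma_d}$.

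If $q>0$, put
$$\theta=\frac{q(1-p)}{p(1-q)},\qquad m(x)=1-(1-\theta)x,\qquad y(x)=\frac{\theta x}{m(x)}.$$
The function $y$ is increasing, with $y(x)\le x$ and $y(p)=q$. The function
$$J(x)=\mathrm{kl}(y(x)\|x)=y(x)\ln\theta-\ln m(x)$$
is continuous, with $J(0)=J(1)=0$ and $J(p)=g_D$. By the intermediate value theorem, we can choose
$$0=x_0(0)<\dots<x_D(0)=p=x_D(1)<\dots<x_0(1)=1$$
with $J(x_d(s))=g_d$. Let $y_d=y\circ x_d$. Let $P_d$ be the unique kernel with $P_dx_{d-1}=x_d$, and put
$$Q_d(s,t)=P_d(s,t)\,\frac{m(x_{d-1}(t))}{m(x_d(s))}.$$
This is a kernel because $m$ is affine. The identity $m(x)y(x)=\theta x$ gives $Q_dy_{d-1}=y_d$. Since $m$ decreases from $1$ to $\theta$, we have $Q_d(s,1)\le P_d(s,1)$, and the density lies in $[\theta,1/\theta]$. Substituting $\ln m=y\ln\theta-J$, the divergence of $Q_d(s,\cdot)$ from $P_d(s,\cdot)$ is
$$\big(y_d(s)\ln\theta-g_{d-1}\big)-\big(y_d(s)\ln\theta-g_d\big)=\gamma_d.$$
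Finally, for $0<u\le\kappa$,
$$u^a-1-a(u-1)\le a(a-1)\kappa^{a-1}(u\ln u-u+1).$$
Indeed, both sides and their first derivatives vanish at $1$, and their second derivatives are ordered. Evaluating this at the density and averaging proves claim 3. □

The second lemma hides whether a good choice exists. The hiding must be strong enough to survive repetition at every node of the tree. We use priors with matching moments, as in [6]. Their support on squares follows the dual polynomial for OR in [19].

**Lemma 5.** *Let $\mu,\mu'$ be distributions on a finite set, and let $\mu'$ have density $\Lambda$ with respect to $\mu$. For $B\subseteq[k]$, let $\mu_B$ be the product distribution with factor $\mu'$ on $B$ and $\mu$ elsewhere. Let $r\ge1$ be an integer, $0<\beta<1$ and $1\le a\le2$. Suppose*
$$k\ge\frac{7r^3}\beta,\qquad\big(k^{1-a}\,\mathbb E_\mu|\Lambda-1|^a\big)^{1/a}\le\frac\beta{28r^3}.$$
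*Then there are two laws for $B$, called poor and rich, with the following properties. A poor set is empty with probability at least $1-\beta$. A rich set is never empty. The two mixtures of $\mu_B$ are within $2^{1-r}$ in total variation.*

*Proof.* Let $t_0=1$ and $t_i=7i^2/\beta$ for $1\le i\le r$. Lagrange interpolation gives coefficients $\lambda_i$ such that $f(0)=\sum_i\lambda_if(t_i)$ for every polynomial of degree at most $r$. Here $\sum_i\lambda_i=1$, $\lambda_0>0$, and for $i\ge1$,
$$|\lambda_i|=\frac1{t_i-1}\prod_{j\in[r]\setminus\{i\}}\frac{j^2}{|j^2-i^2|}=\frac1{t_i-1}\cdot\frac{2(r!)^2}{(r-i)!\,(r+i)!}\le\frac{4\beta}{7i^2}.$$
Let $\lambda^+$ and $\lambda^-$ be the positive and negative parts of the measure $\sum_i\lambda_i\delta_{t_i}$. The mass $z$ of $\lambda^-$ is at most $\beta$. The distributions
$$\pi=\frac{\delta_0+\lambda^-}{1+z},\qquad\pi'=\frac{\lambda^+}{1+z}$$
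have the same first $r$ moments. Moreover, $\pi(0)\ge1-\beta$ and $\pi'$ is supported on $[1,7r^2/\beta]$.

Draw $t$ from one of them, and put each index in $B$ independently with probability $\rho=rt/k$. Note that $\rho\le\rho_*:=7r^3/(\beta k)\le1$. Given $t$, the density of the mixture with respect to $\mu^k$ is
$$\prod_{i=1}^k(1+\rho u_i)=\sum_m\rho^me_m(u_1,\dots,u_k).$$
Here the $u_i$ are independent copies of $\Lambda-1$, and $e_m$ is the elementary symmetric polynomial of degree $m$.

The von Bahr–Esseen inequality [4] states that $\mathbb E|\sum_iX_i|^a\le2\sum_i\mathbb E|X_i|^a$ for martingale differences $X_i$ and $1\le a\le2$. Apply it inductively to $e_m(u_1,\dots,u_j)=\sum_{i\le j}u_i\,e_{m-1}(u_1,\dots,u_{i-1})$. This gives $\mathbb E|e_m|^a\le(2k\,\mathbb E|u_1|^a)^m$. By hypothesis, $\rho_*^m\,\mathbb E|e_m|\le2^{-m}$.

The terms with $m\le r$ cancel between the two mixtures. Their total variation distance is therefore at most $\frac12\sum_{m>r}2^{-m}=2^{-r-1}$.

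The poor law is the one obtained from $\pi$. The rich law is the one obtained from $\pi'$, conditioned on $B\ne\emptyset$. The conditioning changes that law by at most $(1-r/k)^k\le2^{-r}$ in total variation. □

*Proof of Theorem 4.*

**Parameters.** Put $p'=q+(1-\eta)(p-q)$. By convexity, $\mathrm{kl}(q\|p')\le(1-\eta)\Gamma$. Write this divergence as $\sum_d\gamma_d$ with $0<\gamma_d\le(1-\eta)(\ln k_d)/n_d$, and apply Lemma 4 to $q$ and $p'$.

Fix $a\in(1,2]$ with $a\kappa^{a-1}(1-\eta)\le1-\eta/2$, and put $\zeta=(a-1)\eta/(2a)$. The density $\Lambda$ of $Q_d(s,\cdot)^{n_d}$ with respect to $P_d(s,\cdot)^{n_d}$ satisfies
$$\big(k_d^{1-a}\,\mathbb E\Lambda^a\big)^{1/a}\le k_d^{-\zeta}.\tag{6}$$
Let $r=\lceil\log_2(4T/\eta)\rceil$ and $\beta=\eta/D$. Since $D\le\log_2T$, a large enough $C(\eta,\kappa)$ ensures that $k_d^{-\zeta}\le\beta/(56r^3)$ for all $d$. Also $\mathbb E|\Lambda-1|^a\le\mathbb E\Lambda^a+1\le2\,\mathbb E\Lambda^a$. So Lemma 5 supplies poor and rich laws for each $d<D$ and each state $s$.

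**Hypotheses.** An input consists of bit tables $\xi_D(j)$ and $\xi_d(j,s,i)$, where $d<D$, $j\in[k_D]$, $s\in\{0,1\}$ and $i\in[k_d]$. The hypothesis $(j,i_{D-1},\dots,i_1)$ computes
$$s_{D-1}=\xi_D(j),\qquad s_{d-1}=\xi_d(j,s_d,i_d)\quad(d=D-1,\dots,1)$$
and predicts $s_0$. Every label is $0$, so the loss is $s_0$. A choice of level $d$ fixes $(j,i_{D-1},\dots,i_d)$. Write $F_j$ for the top level choices.

**Distributions.** For each $j_*\in[k_D]$ we define $R_{j_*}$. An item of level $d$ carries the tables $\xi_D,\dots,\xi_d$. A top level item draws $\xi_D(j_*)$ from $Q_D(0,\cdot)$ and the other $\xi_D(j)$ from $P_D(0,\cdot)$.

For $1\le d<D$, each item of level $d+1$ also draws hidden sets $B(j,s)\subseteq[k_d]$. These are rich if $j=j_*$ and poor otherwise. Each child inherits its parent's tables. It draws $\xi_d(j,s,i)$ from $Q_d(s,\cdot)$ if $i\in B(j,s)$, and from $P_d(s,\cdot)$ otherwise. All draws are independent, apart from this dependence on the parent's sets.

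**Errors.** Fix $j$. A choice and an item of level $d+1$ determine the state $s_d$. Let $f_d(s)$ be their ideal loss when $s_d=s$, averaged over the item's hidden sets. Then $f_0(s)=s$, and by induction
$$f_d(s)=\mathbb E_{B(j,s)}\min_{i\in[k_d]}(A_if_{d-1})(s),\tag{7}$$
where $A_i=Q_d$ if $i\in B(j,s)$ and $A_i=P_d$ otherwise.

Since $y_{d-1}$ is nondecreasing, $P_dy_{d-1}\ge Q_dy_{d-1}=y_d$. Hence $f_d\ge y_d$ by induction, and the minimum in (7) is at least $y_d(s)$ for every value of the hidden set. For $j=j_*$ the sets are nonempty, so $f_d=y_d$ and $E^*(F_{j_*})=q$.

For $j\ne j_*$, each set is empty with probability at least $1-\beta$. For $0\le\tau\le1$,
$$P_d\big(y_{d-1}+\tau(x_{d-1}-y_{d-1})\big)\ge y_d+\tau(x_d-y_d).$$
Induction in (7) therefore gives $f_d\ge y_d+(1-\beta)^d(x_d-y_d)$. Applying $P_D$ once more,
$$E^*(F_j)\ge q+(1-\beta)^{D-1}(p'-q)\ge q+(1-2\eta)(p-q).$$

**Information.** The data are a function of the table entries drawn in the sample tree. For each item of level $d+1\le D$ and each pair $(j,s)$, collect its children's entries $\xi_d(j,s,\cdot)$ in an array. These arrays are independent of one another and of the top tables. Each has one of the two mixture laws of Lemma 5.

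There are fewer than $T$ items of levels $2,\dots,D$, so fewer than $2T$ arrays are rich. Making them all poor changes the law of the data by at most $2T\cdot2^{1-r}\le\eta$ in total variation.

Let $\mathbb E_0$ refer to the law in which all arrays are poor and all top entries come from $P_D(0,\cdot)$. The modified law for $j_*$ has a density $\Lambda_{j_*}$ with respect to this one, and that density satisfies (6) with $d=D$. Let $\hat\jmath$ be the learner's output. Hölder's inequality gives
$$\frac1{k_D}\sum_j\mathbb E_0\big[\Lambda_j\mathbf 1\{\hat\jmath=j\}\big]\le\Big(\frac1{k_D}\sum_j\mathbb E_0\Lambda_j^a\Big)^{1/a}k_D^{-(a-1)/a}\le k_D^{-\zeta}\le\eta.$$
So under some $R_{j_*}$, the learner outputs $j_*$ with probability at most $2\eta$. □

*Proof of Theorem 5.* We let a block of binary levels imitate one wide level. Put
$$\beta=\frac1{2D},\quad r=\lceil\log_2(16T)\rceil,\quad b=\Big\lceil\log_2\frac{28r^3}\beta\Big\rceil,\quad\ell=2\lceil b\log_2(2n)\rceil.$$
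Then $b=O(\ln(Dn))$ and $b\le\ell=O(\ln^2(Dn))$.

If $D\le b+1$, use two top level choices with one hypothesis each. Let their losses be independent bits drawn by the top level item, with means $1/2$ and $1/2-1/(8\sqrt n)$ in an unknown order. By Pinsker's inequality, the two laws of the data are within $1/2$ in total variation. This proves the claim in that case.

Otherwise let $h=\lfloor(D-1)/(b+1)\rfloor$, so that $h\ge D/(2b+2)$. For a small absolute constant $c_0>0$, put
$$\epsilon=c_0\min\Big\{\frac1\ell,\sqrt{\frac h{n\ell}}\Big\}.$$
This is at least a constant times $\min\{1,\sqrt{D/n}\}/\ell$. Apply Lemma 4 with $h$ steps, $q=1/2-\epsilon$, $p=1/2$, $\kappa=1+8\epsilon\le2$, and equal increments $\gamma\le4\epsilon^2/h$.

**One binary level.** Fix a step $d$ and a state $s$. Put $\pi=P_d(s,1)$, $\sigma=\min\{\pi,1-\pi\}$ and $\Delta=\pi-Q_d(s,1)$. The density bound in Lemma 4 gives $\Delta\le8\epsilon\sigma$. Since $u\ln u-u+1\ge(u-1)^2/4$ on $[0,2]$, we also have $\Delta^2\le4\gamma\sigma$.

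We use Lemma 1 of Cai and Low [6], together with Bernstein's estimate for polynomial approximation of $|t|$ quoted there. For each even $\ell$ there are distributions $\nu_0,\nu_1$ on $[-1,1]$ with the same first $\ell$ moments and
$$g:=\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge c_1/\ell,$$
where $c_1>0$ is absolute. Put $\tau=\Delta/g$ and $\pi_0=\pi+\tau\int|t|\,d\nu_0$. If $c_0$ is small enough, then
$$\tau\le\sigma/4,\qquad n\tau^2/\sigma\le\ell/(32e).$$
Given $t$, draw two independent bits with means $\pi_0+\tau t$ and $\pi_0-\tau t$. The smaller mean averages to $P_d(s,1)$ under $\nu_0$ and to $Q_d(s,1)$ under $\nu_1$.

Now draw $n$ such pairs with a common $t$. Their density with respect to the case $t=0$ is $\prod_{i\le2n}(1+tu_i)$. The $u_i$ are independent and centered, with variance $\tau^2/(\pi_0(1-\pi_0))\le4\tau^2/\sigma$. For $m>\ell$,
$$\mathbb E\,e_m(u)^2\le\binom{2n}m\Big(\frac{4\tau^2}\sigma\Big)^m\le4^{-m}.$$
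The lower order terms cancel, so the mixtures over $\nu_0$ and $\nu_1$ are within $2^{-\ell}$ in total variation.

**Blocks.** The top level chooses $j\in\{1,2\}$, and the initial state is $0$. Below it place $h$ blocks of $b+1$ levels, one for each of the steps $h,\dots,1$. Any remaining levels have a single choice and copy their parent's bits.

The first $b$ choices in a block spell an index $i\in[2^b]$, and the last choice is a sign. The item at which the first choice is made draws hidden sets $B(j,s)\subseteq[2^b]$ and passes them down. Each of its $n^b$ descendants $b$ levels below independently draws numbers $t(j,s,i)$, from $\nu_1$ if $i\in B(j,s)$ and from $\nu_0$ otherwise. Each child of such a descendant draws the corresponding pair of bits for every $(j,s,i)$. The chosen sign selects one bit of the pair as the next state. Examples show only the bits on their path, and the loss is the final state.

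For one block and fixed $(j,s,i)$, let $\mu'$ and $\mu$ be the laws of all these bits when $i\in B(j,s)$ and when $i\notin B(j,s)$. Then
$$\mathbb E_\mu|\Lambda-1|\le2n^b2^{-\ell}\le2^{-b}\le\beta/(28r^3).$$
So Lemma 5 applies with $a=1$ and $k=2^b$. Under $R_{j_*}$, use rich sets for $j=j_*$ and poor sets for the other value of $j$.

Recursion (7) holds from block to block, with $A_i$ now minimizing over the sign and averaging over $t$. This operator preserves order, and it agrees with $Q_d$ or $P_d$ on nondecreasing functions. The earlier calculation compared $f_d$ only with such functions. It therefore gives error $q$ for $F_{j_*}$, and error at least $q+(1-\beta)^h\epsilon\ge q+\epsilon/2$ for the other choice.

As before, the law of the data under each $R_{j_*}$ is within $2T\cdot2^{1-r}\le1/4$ of the law in which all sets are poor. The learner's success probability, averaged over $j_*$, is therefore at most $1/2+1/4$. □
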